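\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\fdr}{\textsc{fdr}}
\newcommand{\fdp}{\textsc{fdp}}
\newcommand{\fnr}{\textsc{fnr}}
\newcommand{\fnp}{\textsc{fnp}}
\newcommand{\scan}{\hat I_n}
\newcommand{\bh}{\hat B_n}
\newcommand{\dd}{\delta_\diamond}

\title{A Short Proof that Scanning Can Outperform\\ the Benjamini--Hochberg Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scan procedure of Chen, Ying and Arias-Castro rejects the P-values in the longest interval whose estimated false discovery rate is at most a given level. Those authors showed that it has a smaller asymptotic false non-discovery rate than the Benjamini--Hochberg procedure, under an inequality between two slopes of the alternative distribution and a regularity condition. We prove this from one linear identity and a translation of the Benjamini--Hochberg interval, and we do not need the regularity condition. The same identity gives asymptotic control of the false discovery rate. For this we need a condition that is missing from the original statement, and we show that it is necessary.
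\end{abstract}

\section{Introduction}

The procedure of \citet{bh1995}, or BH for short, rejects the hypotheses whose P-values fall in an interval starting at the origin. When the likelihood ratio is not monotone, the alternatives may be concentrated elsewhere, and this led \citet{chi2007} to run BH from several reference points. \citet*{cya2018}, henceforth CYA, let both endpoints of a single interval vary. They studied the resulting scan procedure in the asymptotic setting of \citet{gw2002} and \citet{sts2004}. A closely related rule was proposed by \citet{zhao2019}, who proved that its rejection rate approaches that of the best interval in smooth two-group models.

We take the main theorem of CYA to be their Theorem~5, which gives conditions for the scan to be strictly more powerful than BH. Its proof there, the only one we know, has several stages. It establishes uniform convergence of the estimated false discovery rate over long intervals, locates the accumulation points of the scan interval, and finds the limiting power of each procedure. It then compares the two limits through a trigonometric analysis of the points where a moving line meets the graph of the alternative distribution function.

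Here we avoid identifying either limit. The scan is asymptotically at least as powerful as any fixed interval that meets the limiting constraint strictly. One such interval that beats BH is therefore enough, and a small translate of the population BH interval is one.

Several ingredients are borrowed. Bracketing a data-driven threshold by fixed points where the limiting constraint is strict is standard for BH; see \citet{gw2002}, \citet{sts2004}, and in particular \citet[Lemma~2]{dobriban2026}, which does not require the threshold to converge. Lemma~3 of CYA uses this device for the scan. Writing the constraint in linear form is also standard, and \citet{zhao2019} does so for intervals. The idea of moving both endpoints to the right comes from the geometric argument of CYA. They keep the constraint tight, and so must solve for the endpoints. We keep the length fixed, which leaves nothing to solve.

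\subsection{Framework}

There are $n$ hypotheses with P-values in $[0,1]$, which may depend on $n$. Of these hypotheses, $n_0$ are true nulls and $n_1=n-n_0$ are not. An \emph{interval} is a set $J=[s,t]\subset[0,1]$, its length is $|J|=t-s$, and intervals converge when their endpoints do. Let $V(J)$ and $S(J)$ count the null and non-null P-values in $J$, and put $R(J)=V(J)+S(J)$. The false discovery and false non-discovery proportions are
\[
\fdp(J)=\frac{V(J)}{R(J)\vee1},\qquad \fnp(J)=1-\frac{S(J)}{n_1\vee1}.
\]
For a possibly random $J$, their expectations are the false discovery rate $\fdr(J)$ and the false non-discovery rate $\fnr(J)$.

Our standing assumption is that of CYA. For each fixed $J$ of positive length, almost surely,
\begin{equation}\label{model}
\frac{V(J)}{n_0}\to|J|,\qquad \frac{S(J)}{n_1}\to G(J),\qquad \frac{n_0}{n}\to\pi_0\in(0,1).
\end{equation}
Here $G$ is a continuous distribution function and $G([s,t])$ means $G(t)-G(s)$. Taking $J=[0,1]$ shows that $G(0)=0$ and $G(1)=1$. We do not assume independence.

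\subsection{Threshold and scan procedures}

Fix a level $\alpha\in(0,1)$. Call $J$ \emph{admissible} if its estimated false discovery rate, $n|J|/(R(J)\vee1)$, is at most $\alpha$, that is, if
\begin{equation}\label{adm}
n|J|\le\alpha\,(R(J)\vee1).
\end{equation}
The scan procedure rejects the P-values in the longest admissible interval $\scan$, taken left-most in case of ties. BH uses the longest admissible interval of the form $\bh=[0,\hat\tau_n]$.

Let $\pi_1=1-\pi_0$, and define $\beta>1$ by
\begin{equation}\label{beta}
\pi_0+\pi_1\beta=1/\alpha .
\end{equation}
We call a fixed interval $I$ \emph{rich} if $G(I)>\beta|I|$.

\subsection{Contribution and contents}

Section~\ref{sec:fdr} determines the distributions $G$ for which \eqref{model} guarantees that the scan controls the false discovery rate. Section~\ref{sec:fnr} states the main result, Theorem~\ref{thm:main}, which contains Theorem~5 of CYA. It also recovers their Theorems~3 and~4 and treats power-law models. Section~\ref{sec:examples} shows by example that their Theorems~2 and~6 are false as stated, which is why we prove amended versions of those two. A short discussion follows in Section~\ref{sec:discussion}, and the proofs are in Section~\ref{sec:proofs}. The main result needs only Sections~\ref{sec:prelim} and~\ref{sec:proof-main}.

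Numbering and corrections refer to the August 2018 arXiv version of CYA. We have not compared it with the later journal version.

\section{False discovery rate}\label{sec:fdr}

Theorem~2 of CYA asserts that \eqref{model} alone implies $\limsup_n\fdp(\scan)\le\alpha$ almost surely, and likewise in expectation. That implication is valid exactly when a rich interval exists.

\begin{thm}\label{thm:fdr}
Fix $\alpha$, $\pi_0$ and $G$.
\begin{enumerate}
\item[(a)] If there is a rich interval, then $\fdp(\scan)\to\pi_0\alpha$ almost surely, and $\fdr(\scan)\to\pi_0\alpha$.
\item[(b)] If there is none, then there is an array of deterministic, hence independent, P-values that satisfies \eqref{model} and has $\fdp(\scan)=1$ for all large $n$.
\end{enumerate}
\end{thm}

\begin{rem}
The gap in the original argument is in Lemma~2 of CYA. The numerator of $(n|J|-V(J))/(R(J)\vee1)$ is uniformly at least $-o(n)$, but this does not make the ratio at least $-o(1)$, since the denominator can be $o(n)$. Section~\ref{sec:weak} shows that control can fail even with independent uniform null P-values.
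\end{rem}

\section{False non-discovery rate}\label{sec:fnr}

The population version of the BH threshold is
\[
\dd=\max\{t\in[0,1]:G(t)\ge\beta t\}.
\]
We have $\dd\le1/\beta<1$, and so $G(\dd)=\beta\dd$ by continuity.

\begin{thm}\label{thm:main}
For every rich interval $I$,
\begin{equation}\label{scan-bound}
\limsup_{n\to\infty}\fnr(\scan)\le1-G(I),
\end{equation}
while in all cases
\begin{equation}\label{bh-bound}
\liminf_{n\to\infty}\fnr(\bh)\ge1-G(\dd).
\end{equation}
If $G$ has right derivatives at $0$ and at $\dd$, and
\begin{equation}\label{slope}
G'(0)<G'(\dd),
\end{equation}
then some rich interval has $G(I)>G(\dd)$, and therefore
\[
\limsup_{n\to\infty}\fnr(\scan)\;<\;1-\beta\dd\;\le\;\liminf_{n\to\infty}\fnr(\bh).
\]
\end{thm}

Besides \eqref{slope}, CYA assume that $G$ is differentiable everywhere, and they impose the following regularity condition. Let $\delta$ be the largest length of an interval with $G(J)\ge\beta|J|$, and let $\mathcal A$ be the set of such intervals of length $\delta$. Write $q(J)=|J|/(\pi_0|J|+\pi_1G(J))$.
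\begin{quote}
(A)\quad $\delta>0$, and for some $[s,t]\in\mathcal A$, either $q([u,t])$ is strictly decreasing in $u$ at $u=s$, or $q([s,u])$ is strictly increasing in $u$ at $u=t$.
\end{quote}
Theorem~\ref{thm:main} does not use (A). The condition serves only to identify the limit, as in Theorems~3 and~4 of CYA, which we include for completeness.

\begin{thm}\label{thm:limit}
Under {\rm(A)} there is a rich interval, every accumulation point of $\scan$ lies in $\mathcal A$ almost surely, and $\fnr(\scan)\to1-\beta\delta$.
\end{thm}

\begin{rem}
Each of \eqref{slope} and (A) supplies a rich interval. By Theorem~\ref{thm:fdr}, the scan thus controls the false discovery rate asymptotically under the hypotheses of any of Theorems~3--5 of CYA.
\end{rem}

Finally, consider the location model. Each hypothesis is independently null with probability $\pi_0$. Given these labels, the test statistics $X_i$ are independent, with distribution function $\Psi$ under the null and $\Psi(\cdot-\mu)$ otherwise, where $\Psi$ is continuous and strictly increasing. Put $\bar\Psi=1-\Psi$ and $P_i=\bar\Psi(X_i)$. By the law of large numbers, \eqref{model} holds with $G$ equal to
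\[
G_\mu(t)=\bar\Psi\big(\bar\Psi^{-1}(t)-\mu\big).
\]
The next result covers the power-law tails considered by CYA.

\begin{thm}\label{thm:location}
Suppose that $\bar\Psi(x-\mu)/\bar\Psi(x)\to1$ as $x\to\infty$, for each $\mu>0$. Then, for all $\mu$ in some nonempty open subset of $(0,\infty)$,
\[
\fnr(\bh)\to1,\qquad \limsup_{n\to\infty}\fnr(\scan)<1,\qquad \fdr(\scan)\to\pi_0\alpha.
\]
\end{thm}

\section{Examples}\label{sec:examples}

Both examples are set in the location model.

\subsection{Weak signals}\label{sec:weak}

Let $\Psi$ be the standard Cauchy distribution, with $\mu=1$, $\pi_0=0.9$ and $\alpha=0.1$. The likelihood ratio $(1+x^2)/(1+(x-1)^2)$ is at most $3$. Given all the data, each hypothesis is therefore null with probability at least $0.9/(0.9+0.3)=3/4$. Hence
\[
\fdr(\scan)\ge\tfrac34\,\mathbb P\big(R(\scan)\ge1\big).
\]
This is the lower bound on the positive false discovery rate discussed by \citet{chi2007}.

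Cut $[0,1]$ into $5n$ cells of length $2\alpha/n$. Given $n_0$, the null P-values occupy distinct cells with probability $\prod_{i<n_0}(1-i/(5n))$, which tends to $0$ almost surely. A cell holding two P-values is admissible. When there is such a cell, $|\scan|\ge2\alpha/n$, and \eqref{adm} forces $R(\scan)\ge2$. Thus $\liminf_n\fdr(\scan)\ge3/4$ at nominal level $0.1$, contrary to Theorem~2 of CYA.

\subsection{Strong signals}

Theorem~6 of CYA asserts that \eqref{slope} holds in power-law models for all large $\mu$. Take such a model whose density $\psi$ is positive, continuous and vanishes at $-\infty$, for instance a Cauchy density of any scale. As $\mu\to\infty$, we have $G_\mu(t)\to1$ for every $t>0$. Therefore $\dd\to1/\beta$, whereas the original proof takes this limit to be $0$. It follows that $x_\diamond=\bar\Psi^{-1}(\dd)$ has a finite limit, and
\[
G_\mu'(\dd)=\frac{\psi(x_\diamond-\mu)}{\psi(x_\diamond)}\to0,
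\qquad\text{while}\qquad
G_\mu'(0)=\lim_{x\to\infty}\frac{\bar\Psi(x-\mu)}{\bar\Psi(x)}=1.
\]
So \eqref{slope} fails for all large $\mu$. Theorem~\ref{thm:location} shows that the scan does have an advantage in these models at intermediate values of $\mu$.

\section{Discussion}\label{sec:discussion}

A rich interval keeps the scan interval long, and both the power bound and the control of false discoveries follow from this. The failures in Theorem~\ref{thm:fdr}(b) and Section~\ref{sec:weak} occur because a very short interval can be admissible. The procedures of \citet{chi2007} and \citet{zhao2019} include a minimum number of rejections and a minimum length, respectively.

The necessity in Theorem~\ref{thm:fdr} is relative to the framework \eqref{model}. We have not classified the distributions $G$ without a rich interval for which control holds under the further assumption of independent uniform nulls.

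\section{Proofs}\label{sec:proofs}

\subsection{Some preliminaries}\label{sec:prelim}

Fix an outcome for which \eqref{model} holds for all $J$ of positive length with rational endpoints. Such outcomes have probability one. Then, uniformly over all intervals $J$,
\begin{equation}\label{unif}
V(J)/n=\pi_0|J|+o(1),\qquad S(J)/n=\pi_1G(J)+o(1).
\end{equation}
This is the usual Glivenko--Cantelli argument. Each $J$ lies between two unions of consecutive cells of the grid of mesh $1/k$, the smaller possibly empty, that differ by at most two cells. The counts are monotone in $J$ and $G$ is uniformly continuous, so we may let $n\to\infty$ and then $k\to\infty$.

Adding the two relations in \eqref{unif} and using \eqref{beta}, we get, uniformly in $J$,
\begin{equation}\label{key}
\frac{R(J)\vee1}{n}-\frac{|J|}{\alpha}=\pi_1\big(G(J)-\beta|J|\big)+o(1).
\end{equation}
The left side is nonnegative exactly when $J$ is admissible.

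\begin{lem}\label{lem:long}
If $I$ is rich, then $\liminf_n|\scan|\ge G(I)/\beta>0$.
\end{lem}

\begin{proof}
Take any $\ell$ with $|I|\le\ell<G(I)/\beta$. As $\ell<1$, there is an interval $J\supset I$ of length $\ell$, and $G(J)\ge G(I)>\beta|J|$. By \eqref{key}, $J$ is admissible for all large $n$, and then $|\scan|\ge\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fdr}}

(a) Equality holds in \eqref{adm} at $\scan$, since otherwise this interval, of length at most $\alpha<1$, could be lengthened. By \eqref{unif} and Lemma~\ref{lem:long},
\[
\fdp(\scan)=\frac{\alpha V(\scan)}{n|\scan|}=\pi_0\alpha+\frac{o(1)}{|\scan|}\to\pi_0\alpha.
\]
Bounded convergence gives the limit of the expectation.

(b) For large $n$, let $m_1=\lfloor\pi_1n-\sqrt n\rfloor$ and $m_0=n-m_1$. Take the null P-values to be $i/m_0$ for $0\le i<m_0$, and the non-null ones to be $\min\{t\in[0,1]:G(t)=j/m_1\}$ for $0\le j<m_1$. Then $V(J)$ and $S(J)$ are within $1$ of $m_0|J|$ and $m_1G(J)$, so \eqref{model} holds. Since no interval is rich, \eqref{beta} gives
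\[
R(J)\vee1\le(m_0+\beta m_1)|J|+2\le\big(n/\alpha-(\beta-1)\sqrt n\big)|J|+2.
\]
An admissible $J$ thus has $|J|\le2/((\beta-1)\sqrt n)$, and so $R(\scan)=O(\sqrt n)$. On the other hand, two P-values equal $0$, so $[0,2\alpha/n]$ is admissible and $R(\scan)\ge2$.

Now relabel every rejected hypothesis as a true null. The P-values, and hence $\scan$, are unchanged. Only $O(\sqrt n)$ labels change, so \eqref{model} still holds, and $\fdp(\scan)=1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Let $I$ be rich. Since $\scan$ is admissible, \eqref{key} and Lemma~\ref{lem:long} give
\[
G(\scan)\ge\beta|\scan|-o(1)\ge G(I)-o(1).
\]
Since $\bh$ is admissible, \eqref{key} also gives $G(\hat\tau_n)\ge\beta\hat\tau_n-o(1)$. By continuity, $t=\limsup_n\hat\tau_n$ satisfies $G(t)\ge\beta t$. Hence $t\le\dd$, and
\[
G(\bh)\le G(\dd)+o(1).
\]
By \eqref{unif}, $\fnp(J)=1-G(J)+o(1)$ uniformly in $J$. As $0\le\fnp\le1$, Fatou's lemma turns the two displays into \eqref{scan-bound} and \eqref{bh-bound}.

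Now assume \eqref{slope}, and translate $[0,\dd]$ to $I=[u,\dd+u]$. For small $u>0$, this is a subinterval of $[0,1]$ and
\[
G(I)=G(\dd)+u\big(G'(\dd)-G'(0)\big)+o(u)>G(\dd)=\beta|I|.
\]
So $I$ is rich and $G(I)>G(\dd)$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

The argument is that of CYA, shortened by \eqref{key}. By \eqref{beta}, $q\le\alpha$ on $\mathcal A$, and an interval with $q<\alpha$ is rich. Moving one endpoint of the interval in (A) inward thus gives rich intervals of length arbitrarily close to $\delta$. By Lemma~\ref{lem:long}, every accumulation point $J$ of $\scan$ has $|J|\ge\delta$. By \eqref{key}, it also has $G(J)\ge\beta|J|$, so $J\in\mathcal A$. Moreover $G(J)=\beta\delta$, as otherwise $J$ could be lengthened. By compactness $G(\scan)\to\beta\delta$, and \eqref{unif} and bounded convergence finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:location}}

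The function $G_\mu(t)$ is continuous in $(\mu,t)$ and nondecreasing in $\mu$, and it tends to $1$ as $\mu\to\infty$ when $t>0$. Choose $M>0$ such that $G_M(t)\ge\beta t$ for some $t>0$. The tail assumption says that $G_M(t)/t\to1<\beta$ as $t\to0$. Hence there is $s>0$ such that
\[
G_\mu(t)<\beta t\qquad\text{for }0<t\le s\text{ and }0\le\mu\le M.
\]
The set $\{(\mu,t)\in[0,M]\times[s,1]:G_\mu(t)\ge\beta t\}$ is compact and nonempty. Let $(\mu_*,t_*)$ be a point of it with smallest first coordinate. Then $\mu_*>0$ because $G_0(t)=t$, and $\dd=0$ whenever $0<\mu<\mu_*$.

Since $G_{\mu_*}(t_*)\ge\beta t_*$ and $G_{\mu_*}(s)<\beta s$, the interval $[s,t_*]$ is rich at $\mu=\mu_*$. By continuity it remains rich for all $\mu$ slightly below $\mu_*$. For these $\mu$, the three claims follow from \eqref{bh-bound}, \eqref{scan-bound} and Theorem~\ref{thm:fdr}(a). \qed

\end{document}
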